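# Maximal order and efficiency of iterative methods with costly derivatives or divided differences in infinite-dimensional Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A multistep Secant-type method with memory is introduced for nonlinear equations in Banach spaces, and its semilocal convergence is proved under Lipschitz and center-Lipschitz conditions. With one derivative or divided difference and $m\ge2$ function values per step, its R-order is at least $q_m=\frac12\big(m+2+\sqrt{(m+2)^2-8}\big)$. In every infinite-dimensional real Banach space this order is shown to be maximal among all deterministic methods, with any amount of memory and even on polynomial operators. This holds for $m\ge2$ with derivatives and for $m\ge3$ with mean-value divided differences. In the same setting, the maximal efficiency index over all adaptive schedules of evaluations is determined when a derivative costs at least five function values, or a divided difference at least seven. It is attained by the new method with a Sturmian or periodic balanced sequence of step lengths, whose mean is a devil's staircase function of the price. For uncountably many prices, no method with a periodic schedule is optimal.

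**Keywords** Semilocal convergence; Secant-type method; Divided differences; Methods with memory; Maximal order; Efficiency index; Sturmian sequences

**Mathematics Subject Classification** 65J15 · 47J25 · 65Y20

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be real Banach spaces, let $\mathcal D\subseteq\mathcal X$ be open and convex, and let $H:\mathcal D\to\mathcal Y$. We want to approximate a solution $\rho^*$ of

$$H(x)=0. \tag{1}$$

The usual methods rely on two kinds of evaluation. One returns a value $H(x)$. The other, normally much dearer, returns a linear operator: the derivative $H'(x)$, or a divided difference $[x,y;H]$ satisfying $[x,y;H](x-y)=H(x)-H(y)$.

Newton's method uses one evaluation of each kind and has order 2. Keeping the derivative fixed for $m$ function values gives order $m+1$ [5, 6]. Memory improves on this. The King–Werner method [3, 4] has order $1+\sqrt2$ at the cost of Newton's method, and so has the double step Secant method [2],

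$$A_n=[x_n,y_n;H],\qquad x_{n+1}=x_n-A_n^{-1}H(x_n),\qquad y_{n+1}=x_{n+1}-A_n^{-1}H(x_{n+1}). \tag{2}$$

Its multistep form [7] has order $\frac12\big(m+1+\sqrt{(m+1)^2+4}\big)$ with $m$ new values per divided difference. Kumar, Gupta, Martínez and Singh [1] proved a semilocal convergence theorem for (2) and compared its efficiency index [8] with those of four other methods. Comparisons of this kind leave open how large the order and the index can be, and which method attains them.

Upper bounds are known in other settings. Brent, Winograd and Wolfe [9] treated scalar equations. Woźniakowski [10] treated stationary methods for operator equations that evaluate the function and its derivatives at the same points. Recently Colbrook [11] and Castro Marín [12] proved the Kung–Traub and Cordero–Torregrosa conjectures, which concern methods without memory and give bounds exponential in the number of evaluations. Lower bounds with infrequent Hessians are proved in [15] for global rates in convex optimization. None of these results determines the order attainable with memory when the two kinds of evaluation are placed independently.

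This paper answers the question in infinite dimension when linear operators are costly. Given integers $m_n\ge2$ and starting points $x_0,y_0$, consider

$$\left.\begin{aligned}&A_n=[z_n,y_n;H],\qquad u_{n,0}=x_n,\\ &u_{n,i+1}=u_{n,i}-A_n^{-1}H(u_{n,i}),\qquad i=0,\dots,m_n,\\ &x_{n+1}=u_{n,m_n},\qquad y_{n+1}=u_{n,m_n+1},\end{aligned}\right\} \tag{3}$$

where $z_0=x_0$ and, for $n\ge1$,

$$z_n=y_n+\tau_n(x_n-y_n),\qquad 0\le\tau_n\le\min\{1,\|x_n-y_n\|\}.$$

Each step uses one linear operator and $m_n$ new values. Taking $\tau_n=0$ gives $A_n=H'(y_n)$, while $\tau_n>0$ gives a derivative-free method. The multistep Secant method corresponds to $\tau_n=1$. Compared with it, (3) loses accuracy in the first substep and gains in all the others.

We prove the following. In (ii) and (iii) the space is infinite-dimensional, the competing methods are deterministic but otherwise arbitrary, and their divided differences are the mean-value ones.

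(i) For $m_n\equiv m$, the R-order of (3) is at least $q_m$. This exceeds the orders above for every $m\ge2$.

(ii) No method with one derivative and $m\ge2$ values per step has higher order, even on cubic operators. The same is true for one divided difference and $m\ge3$ values, on quartic operators.

(iii) Let a value cost 1 and a linear operator cost $w$, with $w\ge5$ for derivatives or $w\ge7$ for divided differences. Then the maximal efficiency index is attained by (3) with $m_{n-1}=\lfloor n\kappa\rfloor-\lfloor(n-1)\kappa\rfloor$ for a unique $\kappa=\kappa(w)$. This number is irrational for uncountably many $w$, and then every periodic schedule is strictly less efficient.

The proof of the upper bound hides the solution in successive new directions, a device due to Nemirovsky and Yudin [13]; see also [14, 15]. The optimization of the schedule uses the crossing argument of Aubry and Le Daeron [16] and is close to Hajek's work [17]. Sturmian optimizers and devil's staircases are known for other matrix products [18, 19].

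Section 2 proves the semilocal convergence of (3), and Section 3 finds its best schedule. Section 4 proves the upper bound for all methods. Examples are given in Section 5 and conclusions in Section 6.

## 2 Semilocal convergence of the multistep method

As in [1], the triplet $(H,x_0,y_0)$ belongs to the class $\mathcal C(k,k_0,k_1,k_2,\eta,s)$ if $A_0=[x_0,y_0;H]$ has a bounded inverse and, for all $x,y,u,v\in\mathcal D$,

1. $\|x_0-y_0\|\le s$ and $\|A_0^{-1}H(x_0)\|\le\eta$;
2. $\|A_0^{-1}([x,y;H]-A_0)\|\le k_0\|x-x_0\|+k\|y-y_0\|$;
3. $\|A_0^{-1}([x,y;H]-[u,v;H])\|\le k_1\|x-u\|+k_2\|y-v\|$.

These conditions imply that $H$ is differentiable with $H'(x)=[x,x;H]$.

For a word $(m_1,\dots,m_n)$ of real numbers $m_i\ge2$, put $K(\,)=1$, $K(m_1)=m_1+2$ and

$$K(m_1,\dots,m_n)=(m_n+2)K(m_1,\dots,m_{n-1})-2K(m_1,\dots,m_{n-2}). \tag{4}$$

This is the determinant of the tridiagonal matrix $J$ with diagonal entries $m_i+2$ and off-diagonal entries $-\sqrt2$. For a constant word it grows like $q_m^n$, since $q_m$ is the larger root of $q^2-(m+2)q+2$.

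**Lemma 1** *Deleting the first or the last entry of a word divides $K$ by at least 3. For the concatenation of two words,*

$$\tfrac12K(\alpha)K(\beta)\le K(\alpha\beta)\le K(\alpha)K(\beta). \tag{5}$$

**Proof:** If one ratio of consecutive terms in (4) is at least 3, the next is at least $4-\frac23$. Reversing a word does not change $K$, so the first claim follows. Expanding the determinant gives $K(\alpha\beta)=K(\alpha)K(\beta)-2K(\alpha')K(\beta')$, where $\alpha'$ lacks the last entry of $\alpha$ and $\beta'$ the first entry of $\beta$. This gives (5). ∎

**Theorem 1** *Let $(H,x_0,y_0)\in\mathcal C$. Suppose that the closed ball $\overline{\mathcal B}(x_0,R)$ lies in $\mathcal D$ and that*

$$\theta:=ks+(k_0+k)R<\tfrac13,\qquad \eta\le(1-3\theta)R. \tag{6}$$

*Then (3) is well defined and converges to the unique solution $\rho^*$ of (1) in this ball. There are $n_0$ and $M$ such that*

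$$\|y_n-\rho^*\|\le M^{-1}\,2^{-K(m_{n_0},\dots,m_{n-1})},\qquad n>n_0. \tag{7}$$

*In particular, the R-order is at least $q_m$ when $m_n\equiv m$.*

**Proof:** For $x,y$ in the ball, $\|A_0^{-1}[x,y;H]-I\|\le\theta$. Hence $[x,y;H]$ is invertible, and the ball contains at most one solution.

Put $r(u)=\|A_0^{-1}H(u)\|$ and $\varrho=2\theta/(1-\theta)<1$. While the points remain in the ball, a substep $u^+=u-A_n^{-1}H(u)$ has length at most $r(u)/(1-\theta)$. Since $H(u^+)=([u^+,u;H]-A_n)(u^+-u)$, it also satisfies $r(u^+)\le\varrho\,r(u)$. Each $u_{n,i}$ is reached from $x_0$ by a chain of substeps, of total length at most

$$\frac{\eta}{(1-\theta)(1-\varrho)}=\frac{\eta}{1-3\theta}\le R.$$

By induction all the $u_{n,i}$ lie in the ball, and so do the $z_n$ by convexity. The same estimates show that $\{x_n\}$ is a Cauchy sequence, that $y_n-x_n\to0$, and that the limit solves (1).

Let $M=\max\{4,(3k_1+k_2)/(1-\theta)\}$ and $d(x)=M\|x-\rho^*\|$. Suppose that $n\ge1$, $d(x_n)\le2^{-a}$ and $d(y_n)\le2^{-b}$, with $0<a\le b\le2a$. Then $M\|z_n-y_n\|\le M\|x_n-y_n\|^2\le2^{-b}$. From

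$$u_{n,i+1}-\rho^*=A_n^{-1}\big([z_n,y_n;H]-[u_{n,i},\rho^*;H]\big)(u_{n,i}-\rho^*)$$

and condition 3, we obtain

$$d(u_{n,i+1})\le\max\{2^{-b},d(u_{n,i})\}\,d(u_{n,i}).$$

Thus $d(u_{n,i+1})\le2^{-2a-ib}$. The assumption therefore holds at step $n+1$ with $b'=2a+m_nb$ and $a'=b'-b$. For large $n_0$ we may start with $a=b=1$. The successive values of $b$ then follow (4), which proves (7). ∎

## 3 Analysis of the efficiency of (3)

Let a function value cost 1 and a linear operator cost $w\ge1$. Let $v_t$ be the approximation available after $t$ evaluations, and $C_t$ their total cost. Define the efficiency index by

$$EI=\liminf_{t\to\infty}\Big(\log^+\frac1{\|v_t-\rho^*\|}\Big)^{1/C_t}. \tag{8}$$

For a method of order $q$ with cost $r$ per step, this is Ostrowski's index $q^{1/r}$.

By (7), the best schedule for (3) is found by maximizing $K$ at a given cost. For real $\kappa\ge2$ and $\vartheta$, the *mechanical sequence* of slope $\kappa$ has the terms

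$$\lfloor i\kappa+\vartheta\rfloor-\lfloor(i-1)\kappa+\vartheta\rfloor,\qquad i=1,2,\dots$$

It is periodic for rational $\kappa$ and Sturmian otherwise. Let $f_n(\kappa,\vartheta)$ be the value of $\log K$ on its first $n$ terms.

**Lemma 2** *The limit $\Lambda(\kappa)=\lim f_n(\kappa,\vartheta)/n$ exists and does not depend on $\vartheta$. The function $\Lambda$ is continuous and concave on $[2,\infty)$, and $\Lambda(m)=\log q_m$ for integers $m$. Every word of $n$ integers $m_i\ge2$ with mean $\bar m$ satisfies*

$$\log K(m_1,\dots,m_n)\le n\Lambda(\bar m)+\log2. \tag{9}$$

**Proof:** *Existence.* The function $\Lambda_n(\kappa)=\frac1n\int_0^1f_n(\kappa,\vartheta)\,d\vartheta$ is continuous. The block of length $n$ starting at position $l+1$ has $\log K=f_n(\kappa,l\kappa+\vartheta)$, and the averages of these numbers over $l$ tend to $n\Lambda_n(\kappa)$. For irrational $\kappa$ this is equidistribution. For $\kappa=p/N$ in lowest terms it holds because $f_n(\kappa,\cdot)$ is constant on each interval $[l/N,(l+1)/N)$.

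Cut a long initial word into blocks of length $n$ in each of the $n$ possible ways, apply (5), and average. It follows that all limit points of $f_{n'}/n'$, as $n'\to\infty$, lie within $(\log2)/n$ of $\Lambda_n(\kappa)$. So the limit exists and is a uniform limit of continuous functions.

*A mixed derivative.* Write $m_i=S_i-S_{i-1}$ and regard $\log K$ as a function of $S_0,\dots,S_n$. With $G=J^{-1}$, we have $\partial_{m_i}\partial_{m_l}\log K=-G_{il}^2$. For $i\le l$, Cramer's rule gives $G_{il}^2=\phi_i\psi_l$, where

$$\phi_i=2^{-i}\frac{K(m_1,\dots,m_{i-1})^2}{K(m_1,\dots,m_n)^2},\qquad \psi_l=2^{l}K(m_{l+1},\dots,m_n)^2.$$

Put $\phi_0=\psi_{n+1}=0$. By Lemma 1, $\phi_i\le\frac29\phi_{i+1}$ and $\psi_{l+1}\le\frac29\psi_l$. Hence, for $0\le i<l\le n$,

$$\partial_{S_i}\partial_{S_l}\log K=(\phi_{i+1}-\phi_i)(\psi_l-\psi_{l+1})\ge\tfrac12G_{i+1,l}^2\ge\tfrac12K(m_{i+1},\dots,m_l)^{-2}. \tag{10}$$

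*Periodic words.* For a word $\alpha$, put $L(\alpha)=\lim_{a\to\infty}a^{-1}\log K(\alpha^a)$. By (5), the limit exists, is invariant under cyclic shifts, and is at least $\log K(\alpha)-\log2$.

Fix $N$ and $p\ge2N$. Consider integer sequences $(S_i)_{i\in\mathbb Z}$ with increments at least 2 and $S_{i+N}=S_i+p$, and write $L(S)$ for the value of $L$ on one period of increments. If $S,S'$ are such sequences, so are their pointwise maximum $S\vee S'$ and minimum $S\wedge S'$. These four points span a parallelogram on which all increments are at least 2. Its sides $(S-S')^+$ and $(S'-S)^+$ have disjoint supports.

Suppose $S-S'$ takes both signs. Integrating (10) over the parallelogram, for words of $a$ periods, gives a gain of at least a positive constant times $a$. Therefore

$$L(S\vee S')+L(S\wedge S')>L(S)+L(S'). \tag{11}$$

Let $S$ maximize $L$. For integers $l,r$, the sequence $S_i'=S_{i+l}-r$ is also a maximizer, so by (11) the difference $S-S'$ cannot take both signs. Thus, for each $l$, the values of $S_{i+l}-S_i$ differ by at most 1. Their mean is $l\kappa$, where $\kappa=p/N$, so $|S_{i+l}-S_i-l\kappa|<1$. With $\vartheta=\max_i(S_i-i\kappa)$, this says $S_i=\lfloor i\kappa+\vartheta\rfloor$. The maximum of $L$ is therefore $N\Lambda(p/N)$, and (9) follows.

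Finally, apply (5) and (9) to the concatenation of two long mechanical words of equal length. This gives midpoint concavity, and hence concavity. ∎

**Lemma 3** *The one-sided derivatives satisfy $\Lambda'_-(\kappa)>\Lambda'_+(\kappa)$ at every rational $\kappa>2$. In particular, $\Lambda$ is strictly concave. At an integer $m$, with $\Delta_m=(m+2)^2-8$,*

$$\Lambda'_+(m)=\log(1+\Delta_m^{-1/2})\quad(m\ge2),\qquad \Lambda'_-(m)=-\log(1-\Delta_m^{-1/2})\quad(m\ge3). \tag{12}$$

**Proof:** Let $T_m=\begin{pmatrix}m+2&-2\\1&0\end{pmatrix}$, and let $T_\alpha=T_{m_1}\cdots T_{m_N}$ for a word $\alpha$. The entries of $T_\alpha$ are $K(\alpha)$ and multiples, by $1$ or $-2$, of $K$ on $\alpha$ with end entries deleted. By Lemma 1, $T_\alpha$ has positive trace and spectral radius $e^{L(\alpha)}\ge3^N$. Its determinant is $2^N$, so its eigenvalues are positive and distinct.

For a rational slope, call one period of the mechanical sequence with $\vartheta=0$ its Christoffel word. We use the standard factorization of these words [20]. If $p_1/N_1<p_2/N_2$ and $p_2N_1-p_1N_2=1$, then the word of $(p_1+p_2)/(N_1+N_2)$ is the concatenation $\beta\beta'$ of their words. Every noninteger rational arises in this way, starting from two consecutive integers and repeatedly replacing $(\beta,\beta')$ by $(\beta,\beta\beta')$ or $(\beta\beta',\beta')$.

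Put $V=T_\beta$ and $V'=T_{\beta'}$. Each replacement multiplies $VV'-V'V$ by an invertible matrix. Initially this commutator is $\begin{pmatrix}0&2\\1&0\end{pmatrix}$, so it is always invertible.

Let $\kappa=p/N$ be a noninteger rational with word $\alpha=\beta\beta'$. Then $\beta\alpha^a$ and $\alpha^a\beta'$ are the Christoffel words of the slopes

$$\kappa-\frac1{N(aN+N_1)}\qquad\text{and}\qquad\kappa+\frac1{N(aN+N_2)}.$$

Use a basis in which $VV'$ is diagonal, with the larger eigenvalue $e^{N\Lambda(\kappa)}$ first. Letting $a\to\infty$ in $L(\beta\alpha^a)-aL(\alpha)$ and $L(\alpha^a\beta')-aL(\alpha)$ gives

$$\log V_{11}=N_1\Lambda(\kappa)-\frac{\Lambda_-'(\kappa)}N,\qquad \log V'_{11}=N_2\Lambda(\kappa)+\frac{\Lambda'_+(\kappa)}N.$$

If the two derivatives were equal, we would have $V_{11}V'_{11}=(VV')_{11}$, and so $V_{12}V'_{21}=0$. Since $VV'$ is diagonal, $V$ and $V'$ would then be both upper or both lower triangular. Their commutator would be singular, a contradiction.

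At an integer $m$, use the mechanical words with $a$ entries $m$ and one entry $m\pm1$. The projector $\Pi$ of $T_m$ for the eigenvalue $q_m$ has $\Pi_{11}=q_m\Delta_m^{-1/2}$. Hence $\operatorname{tr}(\Pi T_{m\pm1})=q_m(1\pm\Delta_m^{-1/2})$, and letting $a\to\infty$ gives (12). ∎

**Theorem 2** *For each $w\ge1$, the maximum*

$$\lambda(w)=\max_{\kappa\ge2}\frac{\Lambda(\kappa)}{\kappa+w} \tag{13}$$

*is attained at a unique point $\kappa(w)$. The function $\kappa(w)$ is continuous, nondecreasing and takes every value in $[2,\infty)$. It takes each rational value on an interval of positive length. Under the assumptions of Theorem 1, method (3) with a mechanical sequence of slope $\kappa(w)$ has $EI\ge e^{\lambda(w)}$.*

**Proof:** By (5), $\Lambda(\kappa)\le\log(\kappa+3)$, so the maximum exists. A point $\kappa$ is a maximizer exactly when the line through $(-w,0)$ and $(\kappa,\Lambda(\kappa))$ supports the graph of $\Lambda$. Strict concavity gives uniqueness, and uniqueness gives continuity. The slope $\lambda(w)$ decreases with $w$, so the contact point cannot move to the left.

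Since $\Lambda$ is concave and unbounded above, its one-sided derivatives are positive. For $\kappa>2$, the support condition reads

$$\frac{\Lambda(\kappa)}{\Lambda'_-(\kappa)}-\kappa\le w\le\frac{\Lambda(\kappa)}{\Lambda_+'(\kappa)}-\kappa. \tag{14}$$

For $\kappa=2$ only the right inequality is needed, and by (12) its right side exceeds 2. By concavity, the intervals (14) lie to the right of this number. Lemma 3 shows that they have positive length for rational $\kappa$.

Finally, $n$ steps of (3) cost $n(\kappa+w)+O(1)$. By (7), they give $\log\log(1/\|y_n-\rho^*\|)\ge n\Lambda(\kappa)+o(n)$. ∎

## 4 An upper bound for all methods with memory

Let $\mathcal Y=\mathcal X$ be infinite-dimensional. A *method* is any deterministic rule that, from all previous answers, announces an approximation and selects the next evaluation. The evaluation is either a value $H(x)$ or an operator

$$[x,y;H]=\int_0^1H'(y+\tau(x-y))\,d\tau. \tag{15}$$

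Storage and computation are unrestricted, and the rule need not be continuous. Put $j=2$ if the method asks only for derivatives, that is, $x=y$ in (15). Otherwise put $j=3$. We assume that the first evaluation is $H'(0)$; inserting it changes the cost only by a constant.

A *run* is the block of function values, possibly empty, between two consecutive operator evaluations. It is *long* if it has at least $j$ values and *short* otherwise. Define

$$\Gamma_m=\frac{(j+1)(2m+5)}{2j+3},\qquad B_t=K(\text{lengths of the long runs})\prod_{\text{short runs}}\Gamma_{\text{length}}, \tag{16}$$

using the runs completed within the first $t$ evaluations, in their order of occurrence.

The next lemma is the key step. It will show that, after a long run, one linear operator cannot both sharpen the derivative at the solution and remove the quadratic error of the last function value.

**Lemma 4** *There is an absolute constant $\gamma\in(0,1]$ with the following property. Let $\langle\cdot\rangle$ be the mean over a segment of the $(E,Z)$-plane, the segment being a point if $j=2$. Then there is*

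$$p(E,Z)=p_0Z+p_1E+\dots+p_jE^j,\qquad \sum_i|p_i|\le1,\qquad |p(1,1)|\ge\gamma,$$

*such that either* (A) $\langle p\rangle=0$, *or* (B) $\langle\nabla(Zp)\rangle=0$.

**Proof:** Condition (A) says that the coefficient vector is orthogonal to

$$\mathbf a=(\langle Z\rangle,\langle E\rangle,\dots,\langle E^j\rangle).$$

Condition (B) says that it is orthogonal to

$$\mathbf b=(2\langle Z\rangle,\langle E\rangle,\dots,\langle E^j\rangle)\quad\text{and}\quad \mathbf c=(0,\langle Z\rangle,2\langle ZE\rangle,\dots,j\langle ZE^{j-1}\rangle).$$

Let $\mathbf 1=(1,\dots,1)$. If the lemma fails, there is a sequence of segments along which the distances from $\mathbf 1$ to $\operatorname{span}\{\mathbf a\}$ and to $\operatorname{span}\{\mathbf b,\mathbf c\}$ both tend to zero.

Suitable multiples of $\mathbf a$ then tend to $\mathbf 1$, and the same multiples of $\mathbf b$ tend to $(2,1,\dots,1)$. In particular, eventually $\langle Z\rangle\ne0$ and $\mathbf c\ne0$. Any limit direction of $\mathbf c$ has first entry zero, and together with $(2,1,\dots,1)$ it spans a plane containing $\mathbf 1$. So that direction is $(0,1,\dots,1)$. Consequently

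$$\frac{\langle E^i\rangle}{\langle E\rangle}\to1,\qquad \frac{i\langle ZE^{i-1}\rangle}{\langle Z\rangle}\to1\qquad(2\le i\le j). \tag{17}$$

For $j=2$ this says that $E\to1$ and $2E\to1$, which is impossible.

For $j=3$, put $e=\langle E\rangle$, $\varsigma=\langle(E-e)^2\rangle$ and $\nu=\langle Z(E-e)\rangle/\langle Z\rangle$. Central moments of order three vanish on a segment. Hence (17) says that

$$e+\varsigma/e,\qquad e^2+3\varsigma,\qquad 2(e+\nu),\qquad 3(e^2+\varsigma+2e\nu)$$

all tend to 1. Thus $(e,\varsigma,\nu)$ is bounded, and any limit point satisfies $\varsigma=e-e^2$ and $\nu=\frac12-e$. The other two relations become $(e-1)(2e-1)=0$ and $6e(1-e)=1$, which are incompatible. ∎

We next define exponents $b_t$ and $c_t$. Informally, they measure how accurately the solution and the derivative at the solution are known before evaluation $t$. Start with $b_1=1$ and $(b_2,c_2)=(2,1)$, and update according to the type of evaluation $t\ge2$:

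$$(b_{t+1},c_{t+1})=\begin{cases}(b_t+c_t,\;c_t)&\text{a function value,}\\(2b_t,\;b_t)&\text{an operator ending a short run,}\\(b_t+b_{t-1},\;b_{t-1})&\text{an operator ending a long run, case (A),}\\(2b_{t-1},\;b_t)&\text{an operator ending a long run, case (B).}\end{cases} \tag{18}$$

**Lemma 5** *For any choices between* (A) *and* (B), *the following hold.*

(a) *If a long run lies between the operator evaluations $t'$ and $t$, then $b_{t-1}\ge jb_{t'}$.*

(b) *For every $t$, $b_{t+1}\le(t+3)B_t$.*

**Proof:** Let $(b,c)$ be the pair just after an operator evaluation. If a long run of length $m$ follows, put $a=b+(m-1)c$. The next such pair is $(2a+c,a)$ in case (A) and $(2a,a+c)$ in case (B). If a short run follows, the next pair is $(2,1)(b+mc)$. By induction,

$$1\le b/c\le\tfrac52,\qquad\text{and } a\ge jc\text{ for long runs.} \tag{19}$$

(a) Here $b_{t-1}=a$. Unless evaluation $t'$ was of type (A), we have $c=b_{t'}$, and (19) gives the claim. If it was of type (A), then $b_{t-1}=b_{t'}+mb_{t'-1}$, and (19) for the preceding run gives $b_{t'}\le(1+1/j)b_{t'-1}$. Hence $b_{t-1}\ge\big(1+j^2/(j+1)\big)b_{t'}\ge jb_{t'}$.

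(b) Define a comparison pair $(\bar b,\bar c)$, initially $(2,1)$. After a long run of length $m$, replace it by $(2\bar b+(2m-2)\bar c,\ \bar b+m\bar c)$. After a short run, multiply it by $\Gamma_m$. Then $\bar b\le2\bar c$, and by (4), $\bar c$ is the current value of $B_t$. We claim that

$$b+\omega c\le\bar b+\omega\bar c\qquad\text{for all }\omega\ge j-1. \tag{20}$$

Let $(b',c')$ be the next pair. After a long run, in either case,

$$b'+\omega c'\le2a+\omega(a+c)=(2+\omega)(b+\omega'c),\qquad\omega'=m-\frac2{2+\omega}\ge j-1.$$

The comparison pair satisfies the same relation with equality, so (20) is preserved.

After a short run, (19) and (20) give

$$b'+\omega c'=(2+\omega)(b+mc)\le\frac{2m+5}{2j+3}(2+\omega)\big(\bar b+(j-1)\bar c\big)\le\Gamma_m(\bar b+\omega\bar c).$$

The last inequality holds because

$$(j+1)(\bar b+\omega\bar c)-(2+\omega)\big(\bar b+(j-1)\bar c\big)=(\omega-j+1)(2\bar c-\bar b)\ge0.$$

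This proves (20). The unfinished run at time $t$ has fewer than $t$ values. Therefore $b_{t+1}\le b+(t+1)c\le(t+3)\bar c$. ∎

**Theorem 3** *Let $\mathcal X$ be an infinite-dimensional real Banach space. For every method and every sufficiently small $\epsilon>0$, there is a continuous polynomial operator $H:\mathcal X\to\mathcal X$ of degree at most $j+1$ with the following properties. On $\mathcal D=\mathcal B(0,1)$ it satisfies the assumptions of Theorem 1, with $x_0=y_0=0$, $A_0=I$, $R=\frac12$ and $\eta,k,k_0,k_1,k_2=O(\epsilon)$. The approximations produced by the method satisfy*

$$\|v_t-\rho^*\|\ge\epsilon^{(t+3)^3B_t}\qquad\text{for all }t\ge1. \tag{21}$$

**Proof:** We construct unit vectors $e_t$, unit functionals $\xi_t$ and real polynomials $g_t$, and set

$$H(x)=x-\sum_{t\ge1}g_t\big(\xi_1(x),\dots,\xi_{t-1}(x)\big)\,e_t. \tag{22}$$

Evaluation $t$ is answered using the first $t$ terms of the sum. Call a polynomial in the $\xi_i$ *invisible* to a value evaluation if it vanishes at its point. Call it invisible to an operator evaluation if its gradient has mean zero on the segment in (15). Each $g_t$ will be invisible to evaluations $1,\dots,t-1$. All answers are then correct for the final $H$.

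*Directions.* Once evaluation $t$ has been selected, let $W_t$ be the span of $e_1,\dots,e_{t-1}$, the approximations $v_1,\dots,v_{t-1}$, and the points and endpoints of evaluations $1,\dots,t$.

The Krein–Krasnosel'skii–Milman lemma [21, Lemma IV.2.3] states that any subspace of dimension greater than $\dim W_t$ contains a unit vector at distance 1 from $W_t$. Choose such a vector $e_t$ in $\bigcap_{i<t}\ker\xi_i$. By the Hahn–Banach theorem, there is a unit functional $\xi_t$ with $\xi_t(e_t)=1$ and $\xi_t|_{W_t}=0$. Thus $\xi_i(e_l)=\delta_{il}$, and $\xi_t$ vanishes on all points and segments used up to and including time $t$.

*Invariants.* Put $\sigma_t=\epsilon^{t^2b_t}$. For a polynomial $g$, write $g(\sigma)$ for its value at $\xi_i=\sigma_i$, and $|g|_1$ for the sum of the moduli of its coefficients. Before evaluation $t\ge2$, we keep two polynomials $g,h$ in $\xi_1,\dots,\xi_{t-1}$ such that:

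1. both vanish at 0, $|g|_1,|h|_1\le1$, $\deg g\le j+1$ and $\deg h\le j$;
2. $g$ is invisible to all earlier evaluations, and $h$ has mean zero on all earlier segments;
3. $|g(\sigma)|\ge\gamma\epsilon^{(t-1)^2b_t}$ and $|h(\sigma)|\ge\gamma\epsilon^{(t-1)^2c_t}$.

For $t=2$, take $g=\xi_1^2$ and $h=\xi_1$. Define $g_1=\epsilon$ and $g_t=\sigma_tg/g(\sigma)$ for $t\ge2$. Then

$$g_t(\sigma)=\sigma_t,\qquad |g_t|_1\le\epsilon^t/\gamma. \tag{23}$$

*Updates.* If evaluation $t$ is a function value, keep $h$ and replace $g$ by $\xi_th$. This polynomial vanishes at all value points. On earlier segments, its only possibly nonzero partial derivative is $h$, which has mean zero there.

If evaluation $t$ ends a short run, take $g=\xi_t^2$ and $h=\xi_t$.

Suppose evaluation $t$ ends a long run that began after evaluation $t'$. Apply Lemma 4 to the image of the new segment in the coordinates $E=\xi_{t'}/\sigma_{t'}$ and $Z=\xi_{t-1}/\sigma_{t-1}$, and put

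$$\hat h=\sigma_{t-1}\,p(E,Z).$$

Lemma 5(a) gives $\sigma_{t-1}\le\sigma_{t'}^{\,j}$, so $|\hat h|_1\le1$. Also $|\hat h(\sigma)|\ge\gamma\sigma_{t-1}$. On all earlier segments, $\xi_{t'}$ and $\xi_{t-1}$ vanish identically, and hence so does $\hat h$.

In case (A), $\hat h$ has mean zero on the new segment too. Take $h=\hat h$ and $g=\xi_t\hat h$. This $g$ is invisible for the same reason as after a function value.

In case (B), take $h=\xi_t$ and $g=\xi_{t-1}\hat h$. The factor $\xi_{t-1}$ vanishes at all value points, and both factors vanish on the earlier segments. On the new segment the mean gradient is zero by (B).

In all four cases, properties 1–3 hold at time $t+1$ with the exponents (18).

*Conclusion.* By (23), the series (22) defines a continuous polynomial, with $\|H(0)\|=\epsilon$, $H'(0)=I$ and $\|H''\|=O(\epsilon)$ on the unit ball. The assumptions of Theorem 1 follow for small $\epsilon$. Again by (23), $\rho^*=\sum_t\sigma_te_t$ solves (1), and it lies in $\overline{\mathcal B}(0,\frac12)$. Since $\xi_{t+1}(v_t)=0$,

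$$\|v_t-\rho^*\|\ge\xi_{t+1}(\rho^*)=\epsilon^{(t+1)^2b_{t+1}}.$$

Lemma 5(b) now gives (21). ∎

We can now prove the main result.

**Theorem 4** *Let $\mathcal X$ be an infinite-dimensional real Banach space. Consider any deterministic method using function values and either derivatives ($j=2$) or the divided differences (15) ($j=3$). On the polynomial operator of Theorem 3, the following hold.*

(a) *If the method eventually uses one operator and $m\ge j$ function values per step, in a fixed order, its R-order is at most $q_m$.*

(b) *If $w\ge2j+1$, then $EI\le e^{\lambda(w)}$, whatever the schedule of evaluations.*

(c) *If $w\ge2j+1$, $\kappa(w)$ is irrational, and the sequence of types of evaluations is eventually periodic, then $EI<e^{\lambda(w)}$.*

*Method (3) achieves at least the bounds in* (a) *and* (b) *on every operator satisfying Theorem 1. There are uncountably many prices $w\ge2j+1$ with $\kappa(w)$ irrational.*

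**Proof:** By (21),

$$\log^+\frac1{\|v_t-\rho^*\|}\le(t+3)^3B_t\log\frac1\epsilon. \tag{24}$$

(a) After $n$ steps, $t=O(n)$ and $B_t=O(q_m^n)$.

(b) First we check that

$$\log\Gamma_m<\lambda(w)(w+m),\qquad 0\le m<j. \tag{25}$$

By (13), the right side is at least $\frac{w+m}{w+j+2}\log q_{j+2}$. This increases with $w$, so it suffices to evaluate it at $w=2j+1$.

| $(j,m)$ | $(2,0)$ | $(2,1)$ | $(3,0)$ | $(3,1)$ | $(3,2)$ |
|---|---|---|---|---|---|
| $\Gamma_m$ | $15/7$ | $3$ | $20/9$ | $28/9$ | $4$ |
| left side is below | 0.77 | 1.10 | 0.80 | 1.14 | 1.39 |
| right side is above | 0.96 | 1.15 | 1.10 | 1.26 | 1.42 |

Suppose $n$ long runs, of mean length $\bar m$, are complete at time $t$. By (9) and (13), their contribution to $\log B_t$ is at most

$$n\Lambda(\bar m)+\log2\le\lambda(w)\,n(\bar m+w)+\log2. \tag{26}$$

A run of length $m$, together with the operator that ends it, costs $m+w$. Adding (25) and (26) therefore gives $\log B_t\le\lambda(w)C_t+\log2$. Since $C_t\ge t$, the claim follows from (24).

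(c) If the period contains no operator evaluation, $B_t$ is bounded and $EI\le1$. If it contains a short run, (25) gives a fixed loss in each period. Otherwise $\bar m$ tends to a rational number, which differs from $\kappa(w)$. By the uniqueness in Theorem 2, (26) then gives a loss proportional to $n$.

The last two assertions follow from Theorems 1 and 2. ∎

## 5 Examples

All the numbers below are computed from the closed formulas above.

**Example 1** Table 1 compares the orders for one linear operator and $m$ values per step. Its last column, obtained from (12) and (14), gives the prices for which the constant schedule $m$ is best for (3). Where $w\ge2j+1$, that schedule is optimal among all methods in the sense of Theorem 4.

**Table 1** Orders and price intervals (rounded)

| $m$ | Frozen Newton | Multistep Secant | $q_m$ | $w$ with $\kappa(w)=m$ |
|---|---|---|---|---|
| 2 | 3 | 3.303 | 3.414 | 1 to 2.06 |
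| 3 | 4 | 4.236 | 4.562 | 2.46 to 3.99 |
| 4 | 5 | 5.193 | 5.646 | 4.26 to 6.00 |
| 5 | 6 | 6.162 | 6.702 | 6.20 to 8.11 |
| 6 | 7 | 7.140 | 7.742 | 8.27 to 10.32 |

In infinite dimension, the maximal order with one derivative and two function values is thus $2+\sqrt2$. For $w=10$, the maximal efficiency index is exactly $(4+\sqrt{14})^{1/16}$.

**Example 2** Let $w=8.2$. The constant schedules 5 and 6 give $\log EI\approx0.144117$ and $0.144128$. Alternating 5 and 6 gives order $26+\sqrt{672}$ per two steps, and $\log EI\approx0.144152$. As $w$ crosses the gap between the last two intervals of Table 1, $\kappa(w)$ takes every value between 5 and 6. The gain from varying the step length is numerically small, and periodic schedules come arbitrarily close to the optimum.

**Example 3** Some lower bound on $w$ is necessary in Theorem 4(b). For $w=1$, we have $e^{\lambda(1)}=(2+\sqrt2)^{1/3}\approx1.506$. The King–Werner method and method (2) have the larger index $(1+\sqrt2)^{1/2}\approx1.554$.

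## 6 Conclusions

Moving the divided difference next to the newest approximation, while restarting from the last point with a known function value, raises the order of the multistep Secant method to $q_m$. In infinite-dimensional Banach spaces no deterministic method does better, for $m\ge2$ with derivatives and $m\ge3$ with mean-value divided differences. The method needs only Lipschitz conditions, while the bound already holds for polynomials, so further smoothness cannot help.

When a linear operator costs at least five, respectively seven, function values, the maximal efficiency index is $e^{\lambda(w)}$. For uncountably many prices it is attained only by methods with an aperiodic schedule.

The theorem does not cover smaller prices, the case $m=1$, the case $m=2$ with divided differences, randomized methods, or asymptotic orders in a fixed finite dimension. The thresholds five and seven are not claimed to be sharp.
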